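\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title[A uniform critical value for the $\chi^2$ test of marginals]{A sharp uniform critical value for the chi-square test of marginal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{chi-square divergence, marginal distributions, least favourable distributions, copulas, random flows}

\begin{abstract}
The marginal laws of a random vector can be tested through the $\chi^2$ projection of the empirical measure, with $m$ classes on each axis. For two coordinates and a density bounded below, the critical value is close to $2m$. We determine the smallest critical value that is valid under the whole null hypothesis. Let $n_*=(\log 2)^2m^2/\log m$. As $m\to\infty$, at any fixed level, this value is infinite for sample sizes $n\le(1-\eta)n_*$, and it is equivalent to $n_*/(1+\sqrt{1-n_*/n})^2$ for all $n\ge(1+\eta)n_*$.

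We deduce that the usual calibration fails for a generic positive density. With three or more coordinates the critical value is exponential in $m$.
\end{abstract}
\maketitle

\section{Introduction}

The minimum $\chi^2$ adjustment of a contingency table to prescribed margins goes back to Deming and Stephan \cite{DS}. Bickel, Ritov and Wellner \cite{BRW} applied it to continuous data with a growing number of cells, and Broniatowski and Leorato \cite{BL} used the size of the adjustment to test the margins. This paper finds the critical value which that test requires when nothing is known about the dependence between the coordinates.

We begin with the notation. Let $P_n$ be the empirical measure of an i.i.d.\ sample of size $n$ from a law $P$ on $[0,1]^d$. The hypothesis $H_0$ states that all marginals of $P$ are uniform, that is, that $P$ is a copula. Cut each axis into $m$ equal intervals, and let $\Omega_m$ be the set of signed measures whose marginals give mass $1/m$ to each interval. The statistic of \cite[(3.2) and Section 3.3]{BL} is
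\begin{equation}\label{T}
T=n\inf\Big\{\int\Big(\frac{dQ}{dP_n}-1\Big)^2dP_n:\ Q\in\Omega_m,\ Q\ll P_n\Big\},
\end{equation}
where the infimum of the empty set is $\infty$.

For $d=2$, Theorem 3.15 in \cite{BL} gives a standard normal limit for $(T-2(m-1))/\sqrt{4(m-1)}$. It assumes that $m\to\infty$, that $m^{3/2}n^{-1/2}\log n\to0$, and that $P$ has a density bounded below by a positive constant. The last assumption is not part of $H_0$, and Remark 3.12 there suggests that the method needs it. It is therefore natural to ask for the value of
\begin{equation}\label{crit}
c_{n,m}(\alpha)=\inf\Big\{c\in\mathbb R:\ \sup_{P\in H_0}\Pr\nolimits_P(T>c)\le\alpha\Big\},\qquad 0<\alpha<1 .
\end{equation}

Even its finiteness is unclear. The analogous quantity is infinite for the single constraint $\int x\,dQ=0$ on $[-1,1]$, since a centred law may put almost all its mass on one nonzero point. This is a simple case of the phenomenon of Bahadur and Savage \cite{BS}. Marginal constraints behave differently. Set
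\[
n_*=\frac{(\log2)^2\,m^2}{\log m}.
\]
We prove that, for $d=2$, the critical value becomes finite when $n$ passes $n_*$, and that beyond this point
\begin{equation}\label{main}
c_{n,m}(\alpha)\sim\frac{n_*}{\big(1+\sqrt{1-n_*/n}\big)^2}\qquad(m\to\infty).
\end{equation}
In the range of \cite{BL}, and for all larger samples, the value $2m$ must thus be replaced by $(\log2)^2m^2/(4\log m)$.

Work on a growing number of constraints has mostly aimed at enlarging the range of the normal approximation; see \cite{HMV,CPQ,PS}. Recently Shen and Xu \cite{SX} reached $o((n/\log n)^{2/3})$ sub-Gaussian constraints. These results impose eigenvalue or moment conditions which do not hold uniformly over copulas. We know of no earlier evaluation of \eqref{crit}, even up to its order of magnitude. Formula \eqref{main} shows that no growth condition on $m$ can take the place of such assumptions.

The closest antecedent of our lower bound is combinatorial. Goel, Kapralov and Khanna \cite{GKK} used parallel chains of logarithmic length to prevent perfect matchings in samples from regular bipartite graphs; see also \cite{GLS}. We use a weighted form of their chains and add a long return path, which makes $T$ large and finite at any large sample size.

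Most of the work lies in the upper bound, which must cover every copula. It uses two known tools: recursive splitting along sparse cuts (see \cite{KVV,GKK}, and \cite{AALO} for pieces of small resistance), and spectral approximation by sampling \cite{SS,Tr}. They are combined with a sharp estimate for the survival of a sampled flow, Lemma \ref{flow}, and with a parity argument on level sets.

Section 2 writes $T$ in dual form and Section 3 proves \eqref{main}. Section 4 shows that the failure of the usual calibration already occurs for one fixed positive density. Section 5 deals with $d\ge3$.

\section{The definition of the statistic on a table}

\subsection{Notation}
Throughout the paper
\[
\ell=\log m,\qquad \kappa=(\log2)^2,\qquad \lambda=n/m,\qquad \lambda_*=n_*/m=\kappa m/\ell ,
\]
and $m$ is large. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $m\to\infty$, uniformly over the $n$ and $P$ under consideration.

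Let $N_e$ be the number of observations in the cell $e\in\{1,\dots,m\}^d$ and let $\mu_e=EN_e$. Under $H_0$ all one-dimensional margins of $\mu$ equal $\lambda$. Conversely, every nonnegative table with these margins comes from a copula with piecewise constant density. Call a real table $z$ \emph{admissible} if all its margins equal $\lambda$ and $z_e=0$ whenever $N_e=0$. By convexity, $dQ/dP_n$ in \eqref{T} may be taken constant on cells, so that
\begin{equation}\label{primal}
T=\inf_{z\text{ admissible}}\ \sum_{e:\,N_e>0}\frac{(z_e-N_e)^2}{N_e}.
\end{equation}

\subsection{A dual version of the statistic}
Let $d=2$ until Section 5. Let $V$ be the set formed by the $m$ rows and the $m$ columns. The cell $e=(i,j)$ is an arc from row $i$ to column $j$. For $u:V\to\mathbb R$ put $\nabla u(e)=u(i)-u(j)$, and for a table $g$ put
\[
\langle g,\nabla u\rangle=\sum_eg_e\nabla u(e),\qquad \cE_g(u)=\sum_eg_e\nabla u(e)^2,\qquad |g|=\sum_e|g_e| .
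\]
We write $\|u\|=\cE_N(u)^{1/2}$ and $\osc_Su=\max_Su-\min_Su$.

Let $\dv g(v)$ be the sum of $g$ along $v$ if $v$ is a row, and minus that sum if $v$ is a column. Set $\dv g(S)=\sum_{v\in S}\dv g(v)$. Then $\langle g,\nabla u\rangle=\sum_v\dv g(v)u(v)$. If $\sigma(S)$ denotes the number of rows in $S$ minus the number of columns in $S$, then under $H_0$
\begin{equation}\label{integer}
\dv\mu(S)=\lambda\sigma(S).
\end{equation}

The next lemma is the dual representation of \cite{BL} in the present setting.

\begin{lem}\label{dual}
Under $H_0$, for any $a\ge0$, we have $T\le a^2$ if and only if $\langle\mu-N,\nabla u\rangle\le a\|u\|$ for all $u$.
\end{lem}

\begin{proof}
A table $z$ carried by the nonempty cells is admissible if and only if $\langle z-N,\nabla u\rangle=\langle\mu-N,\nabla u\rangle$ for all $u$. The Cauchy--Schwarz inequality gives one implication. Conversely, if the stated bound holds, there is $u_0$ with $\|u_0\|\le a$ such that $\langle\mu-N,\nabla u\rangle=\sum_eN_e\nabla u_0(e)\nabla u(e)$ for all $u$. Take $z_e=N_e(1+\nabla u_0(e))$ in \eqref{primal}.
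\end{proof}

\section{Test of two marginal distributions}

Fix $\eta\in(0,1)$. For $n>n_*$ write $x=n_*/n$ and $\Psi(x)=(1+\sqrt{1-x})^{-2}$. Both bounds lead to the identity
\begin{equation}\label{max}
\max_{0\le\theta\le1}\frac{\theta(1-\theta)}{1-x\theta}=\Psi(x),\qquad\text{attained at }\theta_x=\frac1{1+\sqrt{1-x}} .
\end{equation}
It follows by minimizing the reciprocal, which is $1/\theta+(1-x)/(1-\theta)$.

\subsection{Least favourable tables}\label{lower}
In this subsection we identify row $i$ and column $i$ with a single \emph{site} $i$. An off-diagonal cell is then an arc between two sites. A table has all margins equal to $\lambda$ if and only if, at each site, the inflow equals the outflow and the diagonal entry is $\lambda$ minus the outflow.

Let $b=\lceil\log_2m\rceil$. Choose positive integers $k,r$ and a number $w$ with
\[
kb+r+1\le m,\qquad 0<w\le\log2,\qquad F:=kw\le\lambda .
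\]
Join a site $s$ to a site $t$ by $k$ directed paths, the \emph{strands}, each with $b$ inner sites. Join $t$ to $s$ by a \emph{return path} with $r$ arcs. All inner sites of these paths are distinct. Let $\mu_e=w$ on the strands, $\mu_e=F$ on the return path, and $\mu_e=0$ on the other off-diagonal cells. Complete the diagonal so that the margins equal $\lambda$.

\begin{lem}\label{rigid}
For this table, w.h.p.\ no table other than the diagonal table $\lambda I$ is admissible.
\end{lem}

\begin{proof}
We have $w^2/n\le1/m$, hence $(1-w/n)^n\ge e^{-w}(1-w^2/n)\ge(1-1/m)/2$. A given arc of a strand is therefore nonempty with probability at most $(1+1/m)/2$. Multinomial counts are negatively associated \cite{JP}, so the probability that several cells are all nonempty is at most the product of the individual probabilities. Thus some strand has no empty arc with probability at most $k2^{-b}(1+1/m)^b\le3/b$.

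An admissible table is constant along each strand and along the return path. If every strand has an empty arc, the table vanishes on the strands. Conservation at $t$ then makes it vanish on the return path.
\end{proof}

\begin{prop}\label{low}
\emph{(i)} If $n\le(1-\eta)n_*$, there is a copula for which $T=\infty$ w.h.p.

\emph{(ii)} If $n\ge(1+\eta)n_*$, there is a copula for which $T\ge(1-o(1))\,n_*\Psi(x)$ w.h.p.
\end{prop}

\begin{proof}
(i) Take $k=\lfloor(m-2)/b\rfloor$, $r=1$ and $w=\lambda/k$. Since $k\log2\sim\lambda_*$, we have $w\le\log2$. Here $\mu_{ss}=0$, so $\lambda I$ is not admissible either.

(ii) Take $k=\lfloor\theta_xm/b\rfloor$, $r=m-kb-1$ and $w=\log2$. Then $F\sim\theta_x\lambda_*$ and $r\sim(1-\theta_x)m$. Let $A$ count the observations on the arcs of the return path, and let $B$ count those in the diagonal cells of $r$ fixed sites of this path. These variables are binomial, with means $rF\asymp n_*$ and $r(\lambda-F)\asymp n$. On the event of Lemma \ref{rigid}, either $T=\infty$ or, by \eqref{primal} and the Cauchy--Schwarz inequality,
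\[
T\ge A+\frac{(r\lambda-B)^2}{B}.
\]
Now $A=rF+O_P(\sqrt{n_*})$. Since $B=r(\lambda-F)+O_P(\sqrt n)$, we also have $(r\lambda-B)/\sqrt B=F\sqrt{r/(\lambda-F)}+O_P(1)$. The lower bound therefore equals
\[
\frac{rF\lambda}{\lambda-F}+O_P(\sqrt{n_*})=(1+o_P(1))\,n_*\frac{\theta_x(1-\theta_x)}{1-x\theta_x},
\]
and \eqref{max} applies.
\end{proof}

\begin{ex}
Let $m=1000$, $b=10$, $k=50$, $r=499$ and $w=\log2$. Each strand has $11$ arcs, and $rF\approx17294$. For every $n\ge10^5$ the argument above gives $T>16000$ with probability greater than $0.97$. The nominal $5\%$ critical value is about $2100$.
\end{ex}

\subsection{Random sampling of a flow}
The strands show that $M$ sites can carry a flow of value about $\kappa M/\ell$ of which no complete path is observed. We now show that no arrangement of $M$ vertices does substantially better.

A \emph{flow} from $s$ to $t$ on a finite directed graph is a family of weights $f_e\ge0$ on the arcs which is conserved at all other vertices, with no arc into $s$ or out of $t$. Its \emph{value} is the outflow at $s$. Suppose that the arcs are \emph{open} independently, the arc $e$ with probability at least $1-e^{-f_e}$.

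\begin{lem}\label{flow}
For each $\varepsilon>0$ there is $\tau\in(0,1/2)$ such that the following holds for large $m$. Suppose that the graph has at most $M\le m$ vertices other than $s$ and $t$, and that $f$ has value $F\ge\kappa(M+\varepsilon m)/\ell$. Then, with probability at least $1-\exp(-m^\tau)$, there is an open directed path from $s$ to $t$ with at most $L=|f|\ell^2/m$ arcs.
\end{lem}

\begin{proof}
We may merge parallel arcs, cancel directed cycles, delete arcs and vertices that carry no flow, and assume that the probabilities equal $1-e^{-f_e}$. List the vertices so that all arcs point forward, with $s$ first and $t$ last. Let $\phi_v$ be the outflow at $v\ne t$. Choose $\delta\in(0,1)$ with $(1-\delta)^2(1+\varepsilon)>1$ and put $q_v=1-e^{-(1-\delta)\phi_v}$.

Consider the Markov chain with transition probabilities $f_{vw}/\phi_v$, stopped at $t$. Let $\gamma$ be its path and $|\gamma|$ the number of steps. For integers $j\ge0$ define
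\[
a_v(j)=\delta\,E_v\Big[\mathbf 1_{\{j+|\gamma|\le L\}}\prod_{w\in\gamma,\,w\ne t}q_w\Big],\qquad a_v(\infty)=0 .
\]
These numbers lie in $[0,\delta]$ and are nonincreasing in $j$. For $v\ne t$ put $y_v(j)=\sum_wf_{vw}a_w(j+1)$. Then
\begin{equation}\label{rec}
0\le y_v(j)\le\delta\phi_v,\qquad a_v(j)=q_v\,y_v(j)/\phi_v .
\end{equation}

Let $D_v$ be the length of the shortest open path from $s$ to $v$, possibly infinite. Examine the vertices in order, revealing at each one its incoming arcs. When the set $H$ has been examined, put
\[
Z_H=\sum_{v\in H,\ w\notin H}f_{vw}\,a_w(D_v+1).
\]
We claim that $e^{-Z_H}$ is a supermartingale as long as $t$ is not examined.

Let $w\ne t$ be the next vertex. Examining it removes $\sum_vf_{vw}a_w(D_v+1)$ from $Z_H$ and adds $Y=y_w(D_w)$. Write $\phi=\phi_w$ and $\xi_v=y_w(D_v+1)$. By monotonicity, $Y$ is the largest $\xi_v$ over the open arcs $vw$, and $Y=0$ if there is none. The numbers $f_{vw}/\phi$ add up to one over $v$. Conditionally on the past, H\"older's inequality gives
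\begin{align*}
Ee^{-Y}&=\int_0^\infty e^{-y}\Pr(Y\le y)\,dy
=\int_0^\infty e^{-y}\exp\Big(-\sum_vf_{vw}\mathbf 1_{\{y<\xi_v\}}\Big)dy\\
&\le\prod_v\Big(e^{-\xi_v}+e^{-\phi}(1-e^{-\xi_v})\Big)^{f_{vw}/\phi}.
\end{align*}
For $0\le\xi\le\delta\phi$,
\[
e^{-\xi}+e^{-\phi}(1-e^{-\xi})\le e^{-\xi}\big(1+\xi e^{\xi-\phi}\big)\le e^{-q_w\xi}.
\]
By \eqref{rec} we obtain $Ee^{-Y}\le\exp(-\sum_vf_{vw}a_w(D_v+1))$, which proves the claim.

When only $t$ remains, the conditional probability of $\{D_t>L\}$ is $e^{-Z_H/\delta}\le e^{-Z_H}$. Hence $\Pr(D_t>L)\le\exp(-Z_{\{s\}})$, where
\[
Z_{\{s\}}=\delta F\,E_s\Big[\mathbf 1_{\{|\gamma|\le L\}}\prod_{v\in\gamma,\,v\ne s,t}q_v\Big].
\]

It remains to bound this quantity from below. The chain started at $s$ visits $v$ with probability $\phi_v/F$. Thus $E_s|\gamma|=|f|/F$, and $\Pr_s(|\gamma|>L)\le1/(\kappa\varepsilon\ell)\le\delta$.

We also use the inequality $\log p\,\log(1-p)\le\kappa$ for $0<p<1$. To check it, note that the left side is symmetric about $1/2$ and that its derivative has the sign of $(1-p)\log(1-p)-p\log p$. This last function is concave on $[0,1/2]$ and vanishes at both ends. Taking $p=q_v$ gives $\phi_v\log(1/q_v)\le\kappa/(1-\delta)$, so that
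\[
E_s\sum_{v\in\gamma,\,v\ne s,t}\log\frac1{q_v}\le\frac{\kappa M}{(1-\delta)F}\le\frac{\ell}{(1-\delta)(1+\varepsilon)} .
\]
Jensen's inequality, applied conditionally on $\{|\gamma|\le L\}$, now yields
\[
Z_{\{s\}}\ge\delta(1-\delta)\,\frac{\kappa\varepsilon m}{\ell}\;m^{-1/((1-\delta)^2(1+\varepsilon))}.
\]
By the choice of $\delta$ this exceeds $m^\tau$ for some $\tau>0$.
\end{proof}

\subsection{Decomposition of an arbitrary table}
Now let $P$ be any copula, let $n\ge(1+\eta)n_*$, and fix $0<\varepsilon<\eta/6$. Implied constants may depend on $\varepsilon$ and $\eta$ only. We shall divide $V$ into two parts, which play the roles of the strands and of the return path. The powers of $\ell$ below are not optimized.

For disjoint $S,S'\subset V$ let $\mu(S,S')$ be the total weight of the cells joining them, in either direction. Call $C\subset V$ a \emph{$K$-expander} if
\[
\mu(S,C\setminus S)\ge K\min(|S|,|C\setminus S|)\qquad\text{for all }S\subset C .
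\]
Let $\cE_{g,C}$ be the part of $\cE_g$ coming from the cells with both ends in $C$.

\begin{lem}\label{exp}
Any partition of $V$ can be refined into $K$-expanders by cutting cells of total weight at most $4Km\ell$. For each $K$-expander $C$ and each $u$,
\begin{equation}\label{osc}
(\osc_Cu)^2\le\frac{3\ell}K\,\cE_{\mu,C}(u).
\end{equation}
\end{lem}

\begin{proof}
As long as some class is not an expander, split it along a violating set and charge $K$ to each vertex on the smaller side. A vertex is charged at most $\log_2(2m)\le2\ell$ times, which gives the first assertion.

For the second, list $C$ in decreasing order of $u$. Let $t_i\ge0$ be the successive gaps and let $S_i$ consist of the first $i$ vertices. For a cell inside $C$, $|\nabla u(e)|$ is the sum of the $t_i$ such that $S_i$ separates its ends. Therefore
\begin{equation}\label{levels}
\cE_{\mu,C}(u)\ge\sum_it_i^2\,\mu(S_i,C\setminus S_i).
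\end{equation}
Since $\sum_i1/\min(i,|C|-i)\le3\ell$, the Cauchy--Schwarz inequality gives \eqref{osc}.
\end{proof}

Using Lemma \ref{exp}, choose a partition $\cP_1$ of $V$ into $\ell^3$-expanders and a refinement $\cP_2$ into $\ell^{11}$-expanders. Let $\omega_j$ be the restriction of $\mu$ to the cells which join different classes of $\cP_j$. Then
\[
\omega_1\le\omega_2\le\mu,\qquad|\omega_1|\le4m\ell^4,\qquad|\omega_2|\le5m\ell^{12}.
\]
Put $h=m\ell^{-42}$. A class $C\in\cP_2$ is a \emph{hub} if $\mu(C,V\setminus C)\ge h$, and it is \emph{ordinary} otherwise. There are at most $10\ell^{54}$ hubs. Let $U$ be their union and let $M$ be the number of ordinary classes. None of these objects is random.

For an ordinary class, \eqref{integer} gives $\lambda|\sigma(C)|=|\dv\omega_2(C)|<h<\lambda$. Hence $\sigma(C)=0$ and $\dv\omega_2(C)=0$. In particular an ordinary class has at least two vertices, and
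\begin{equation}\label{count}
|U|\le2(m-M).
\end{equation}

\begin{lem}\label{reduce}
W.h.p.\ the following hold for all $u$.

\emph{(i)} $(1-\varepsilon)\cE_{\mu-\omega_j}(u)\le\|u\|^2$ for $j=1,2$, and $\sum_{C\in\cP_2}(\osc_Cu)^2\le6\ell^{-10}\|u\|^2$.

\emph{(ii)} If $\omega_1\le g\le\omega_2$ and $\dv g(C)=0$ for every ordinary class $C$, then
\[
\langle\mu-N,\nabla u\rangle=\sum_{v\in U}\dv g(v)\,u(v)+O\big(m\ell^{-1}\|u\|\big).
\]
\end{lem}

\begin{proof}
(i) We use the matrix Chernoff inequality \cite{Tr}. It states that if independent positive semidefinite matrices of order $D$ have norms at most $R$, and their sum has the identity as its mean, then the least eigenvalue of the sum is below $1-\varepsilon$ with probability at most $De^{-\varepsilon^2/(2R)}$.

Let $C$ be a class of either partition, and work with functions on $C$ modulo constants, with squared norm $\cE_{\mu,C}$. The form $\cE_{N,C}$ is a sum of $n$ independent forms, each of norm at most $3\ell^{-2}$ by \eqref{osc}. Thus $\cE_{N,C}\ge(1-\varepsilon)\cE_{\mu,C}$ for all these classes, except with probability $4me^{-\varepsilon^2\ell^2/6}$. Sum over the classes, and use \eqref{osc} for the last assertion.

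(ii) Write $N=N'+N''$, where $N'$ counts the observations inside the classes of $\cP_1$. Then
\[
\mu-N-g=(\mu-\omega_1-N')-N''-(g-\omega_1).
\]
The linear form $\Xi(u)=\langle\mu-\omega_1-N',\nabla u\rangle$ is centred, has variance at most $\cE_{\mu-\omega_1}(u)$, and vanishes on functions constant on the classes of $\cP_1$. Summing over an orthonormal basis shows that its squared norm with respect to $\cE_{\mu-\omega_1}$ has mean at most $2m$. By Markov's inequality, w.h.p.\ this squared norm is at most $m\ell$ and $|N''|\le m\ell^5$. Moreover
\[
\langle N'',\nabla u\rangle^2\le|N''|\,\|u\|^2,\qquad
\langle g-\omega_1,\nabla u\rangle^2\le|\omega_2|\,\cE_{\mu-\omega_1}(u).
\]
Together with (i), this gives $\langle\mu-N-g,\nabla u\rangle=O(\sqrt m\,\ell^6\|u\|)$.

Finally, the contribution of the ordinary classes to $\sum_v\dv g(v)u(v)$ has absolute value at most
\[
\sum_{C\text{ ordinary}}\mu(C,V\setminus C)\osc_Cu\le\big(2h|\omega_2|\big)^{1/2}\sqrt6\,\ell^{-5}\|u\|=O\big(m\ell^{-20}\|u\|\big).\qedhere
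\]
\end{proof}

Set $\beta=\dv\omega_2$ and $F_1=\kappa(M+2\varepsilon m)/\ell$. The next lemma says that the flow between hubs which the sample fails to reproduce has value at most $F_1$.

\begin{lem}\label{key}
W.h.p., for all $u$,
\[
\sum_{v\in U}\beta(v)u(v)\le F_1\osc_Uu+O\big(m\ell^{-1}\|u\|\big),
\]
where $\osc_Uu=0$ if $U$ is empty.
\end{lem}

\begin{proof}
\emph{Step 1: paths between hubs.} Contract each class of $\cP_2$ to a vertex. The weights $\omega_2$ are conserved at the ordinary classes. They are therefore a positive combination of directed cycles of ordinary classes and of directed paths from a hub to a hub (possibly the same one) whose inner vertices are distinct ordinary classes.

Retain the paths and cycles which contain a cell with $\omega_1>0$, and let $g$ be their weighted sum. Their coefficients add up to at most $|\omega_1|\le4m\ell^4$, and $g$ satisfies the conditions of Lemma \ref{reduce}(ii). Let $\pi_{CD}$ be the total coefficient of the retained paths from the hub $C$ to the hub $D$. Let $u_C$ be the value of $u$ at a fixed vertex of $C$.

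Apply Lemma \ref{reduce}(ii) to both $g$ and $\omega_2$, and replace $u$ by $u_C$ on each hub in the sum involving $g$. The replacement costs at most $2|\omega_1|\max_C\osc_Cu$, which is bounded by Lemma \ref{reduce}(i). We get
\begin{equation}\label{hubs}
\sum_{v\in U}\beta(v)u(v)=\sum_{C,D}\pi_{CD}(u_C-u_D)+O\big(m\ell^{-1}\|u\|\big).
\end{equation}

\emph{Step 2: a large flow leaves many short paths in the sample.} For disjoint families $X,Y$ of hubs put $\pi(X,Y)=\sum_{C\in X,\,D\in Y}\pi_{CD}$. Let $J=\lceil\ell^{25}\rceil$ and $L=\ell^{15}$. We claim that w.h.p., whenever $\pi(X,Y)\ge F_1$, the observations form $J$ paths from $X$ to $Y$ in the contracted graph with the following properties. Each path has at most $L$ arcs, its inner vertices are ordinary classes, and no two paths share an observation or an ordinary class.

W.h.p.\ the sample contains a sample of independent Poisson size with mean $(1-1/\ell)n$. It thus suffices to prove the claim for independent Poisson counts with means $(1-1/\ell)\mu_e$. Fix $X$ and $Y$. If the retained one-arc paths from $X$ to $Y$ have total coefficient at least $m/\ell^2$, their cells contain $J$ observations with probability at least $1-\exp(-\sqrt m)$, and these give the required paths.

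Otherwise, let $W$ be any set of at most $\ell^{40}$ ordinary classes. From the retained paths from $X$ to $Y$, discard those with one arc and those meeting $W$. The total coefficient lost is at most $m/\ell^2+\ell^{40}h=2m/\ell^2$. Multiply the remaining coefficients by $1-1/\ell$, and merge $X$ into a source and $Y$ into a sink. The result is a flow $f$ with $|f|\le5m\ell^{12}$ and value at least $\kappa(M+\varepsilon m)/\ell$. By Lemma \ref{flow}, except with probability $\exp(-m^\tau)$, its support contains an observed path with at most $5\ell^{14}\le L$ arcs. This path avoids $W$ and has an inner vertex.

There are at most $3^{10\ell^{54}}(m+1)^{\ell^{40}}$ triples $(X,Y,W)$, so w.h.p.\ none of these exceptional events occurs. In the second case choose the $J$ paths successively, taking for $W$ the set of classes already used. This proves the claim.

\emph{Step 3: comparison of the values of $u$.} Let $\pi(X,Y)\ge F_1$. For each of the $J$ paths, the difference $\min_Xu_C-\max_Yu_D$ is at most $2\max_C\osc_Cu$, plus the sum of $|\nabla u|$ over its arcs, plus the sum of the oscillations over its inner classes. Over all the paths, these two sums have at most $2JL$ terms, whose squares add up to at most $2\|u\|^2$. Averaging gives
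\[
\min_{C\in X}u_C-\max_{D\in Y}u_D\le\big(2\sqrt6\,\ell^{-5}+2\sqrt{L/J}\big)\|u\|\le\Delta:=7\ell^{-5}\|u\| .
\]
Consequently, for every real $y$, the families $X_y=\{C:u_C>y+\Delta\}$ and $Y_y=\{D:u_D\le y\}$ satisfy $\pi(X_y,Y_y)<F_1$. One of them is empty unless $\min_Uu\le y\le\max_Uu$. Therefore
\[
\sum_{C,D}\pi_{CD}(u_C-u_D)\le\Delta|\omega_1|+\int\pi(X_y,Y_y)\,dy\le28m\ell^{-1}\|u\|+F_1\osc_Uu ,
\]
and \eqref{hubs} completes the proof.
\end{proof}

\subsection{The critical value}

\begin{thm}\label{thm}
Let $d=2$ and fix $\alpha,\eta\in(0,1)$.

\emph{(i)} For large $m$, $c_{n,m}(\alpha)=\infty$ whenever $n\le(1-\eta)n_*$.

\emph{(ii)} As $m\to\infty$, uniformly in $n\ge(1+\eta)n_*$,
\[
c_{n,m}(\alpha)=(1+o(1))\,\frac{n_*}{\big(1+\sqrt{1-n_*/n}\big)^2}.
\]
\end{thm}

\begin{proof}
Proposition \ref{low} gives (i) and the lower bound in (ii). For the upper bound take any copula, and work on the events of Lemmas \ref{reduce} and \ref{key}.

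Fix $u$ and list $U$ as $v_1,v_2,\dots$ in decreasing order of $u$. For $1\le i<|U|$ put
\[
S_i=\{v_1,\dots,v_i\},\qquad t_i=u(v_i)-u(v_{i+1}),\qquad\beta_i=\beta(S_i).
\]
Since $\beta(U)=0$, summation by parts and Lemma \ref{reduce}(ii) give
\begin{equation}\label{abel}
\langle\mu-N,\nabla u\rangle=\sum_it_i\beta_i+O\big(m\ell^{-1}\|u\|\big).
\end{equation}

Let $F_2=\kappa(M+3\varepsilon m)/\ell$, so that $F_1<F_2<\lambda$. We first dispose of the indices in $I=\{i:\beta_i>F_2\}$. Let $\psi(y)$ be the length of the part of $\bigcup_{i\in I}[u(v_{i+1}),u(v_i)]$ lying below $y$. The function $\psi$ is $1$-Lipschitz, so $\|\psi\circ u\|\le\|u\|$. Lemma \ref{key} applied to $\psi\circ u$ yields
\[
\sum_{i\in I}t_i(\beta_i-F_1)=O\big(m\ell^{-1}\|u\|\big).
\]
On $I$ we have $\beta_i-F_1\ge\varepsilon\beta_i/(1+3\varepsilon)$. The contribution of $I$ to \eqref{abel} is thus absorbed by the error term.

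It remains to consider $I'=\{i:0<\beta_i\le F_2\}$. Let $\rho_i$ be the total weight under $\mu-\omega_2$ of the cells joining $S_i$ and $U\setminus S_i$. As in \eqref{levels},
\begin{equation}\label{energy}
\sum_it_i^2\rho_i\le\cE_{\mu-\omega_2}(u)\le\frac{\|u\|^2}{1-\varepsilon}.
\end{equation}
The table $\mu-\omega_2$ puts no weight between $U$ and its complement. Hence, by \eqref{integer},
\[
\rho_i\ge|\dv(\mu-\omega_2)(S_i)|=|\lambda\sigma(S_i)-\beta_i| .
\]
The integer $\sigma(S_i)$ has the parity of $i$. For $i\in I'$ it follows that $\rho_i\ge\beta_i$ if $i$ is even, and $\rho_i\ge\lambda-F_2$ if $i$ is odd. By \eqref{count} there are at most $m-M$ indices of each parity, so
\begin{equation}\label{parity}
\sum_{i\in I'}\frac{\beta_i^2}{\rho_i}\le(m-M)\Big(F_2+\frac{F_2^2}{\lambda-F_2}\Big)
=n_*\frac{(1-\theta)(\theta+3\varepsilon)}{1-x(\theta+3\varepsilon)},\qquad\theta=\frac Mm .
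\end{equation}
By \eqref{max}, the right side is at most $n_*(\Psi(x)+K_\eta\varepsilon)$, where $K_\eta$ depends on $\eta$ only.

Apply the Cauchy--Schwarz inequality to $\sum_{I'}t_i\beta_i$, using \eqref{energy} and \eqref{parity}. The resulting bound on \eqref{abel} holds for all $u$, so Lemma \ref{dual} gives
\[
\sqrt T\le\Big(n_*\,\frac{\Psi(x)+K_\eta\varepsilon}{1-\varepsilon}\Big)^{1/2}+O(m/\ell)\qquad\text{w.h.p.}
\]
Since $m/\ell=o(\sqrt{n_*})$, $\Psi\ge1/4$ and $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{rem}
The law of $T$ depends continuously on $\mu$, and positive tables are dense. So $c_{n,m}(\alpha)$ is unchanged if the supremum in \eqref{crit} is restricted to copulas whose density has some positive lower bound. The limit theorem of \cite{BL} thus cannot be uniform in that bound.
\end{rem}

\begin{rem}
Each of the two marginal Pearson statistics has mean $m-1$ and variance at most $2m$ under $H_0$. By Chebyshev's inequality their sum admits the critical value $2m+\sqrt{8m/\alpha}$ for every copula. The additional factor of order $m/\log m$ in Theorem \ref{thm} is therefore due to the use of the empirical covariance matrix of the constraints, which is implicit in \eqref{T}.
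\end{rem}

\begin{rem}
That matrix is invertible exactly when the nonempty cells connect $V$, whereas $T$ may be finite without this. Declining to reject when the matrix is singular does not restore the nominal level. Indeed, let $n\ge m^2$ and put weight $\ell$ on each arc of one directed cycle through all the sites, with the remaining mass on the diagonal. The factorial moments of the number of empty arcs tend to $1$, so exactly one arc is empty with probability tending to $1/e$. Apart from an event of vanishing probability, the matrix is then invertible, only $\lambda I$ is admissible, and $T\ge(1-o(1))m\log m$. We do not determine the critical value of this modified test.
\end{rem}

\section{Application: a fixed positive density}

The tables of Subsection \ref{lower} depend on $n$. We now show that the lower bound on the density in \cite[Theorem 3.15]{BL} cannot be weakened to positivity even for a fixed law. Let $\mathcal D$ be the set of copula densities on $[0,1]^2$. It is closed in $L^1$, hence a complete metric space.

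\begin{thm}
Let $m=m(n)\to\infty$ with $m^2\le n$. There is a dense $G_\delta$ subset of $\mathcal D$ whose elements are positive almost everywhere and satisfy
\[
\limsup_{n\to\infty}\Pr\big(T>m^2/\log^2m\big)=1 .
\]
For these densities, the probability that the normally calibrated test rejects the true hypothesis $H_0$ has upper limit $1$, however slowly $m$ grows.
\end{thm}

\begin{proof}
Let $G_j$ be the set of $p\in\mathcal D$ such that $\Pr_p(T>m^2/\ell^2)>1-1/j$ for some $n\ge j$. It is open, because the law of the sample is continuous in $p$ for total variation.

To see that $G_j$ is dense, fix $p\in\mathcal D$ and a small $a>0$, and put $a_n=\lfloor am\rfloor/m$. On $[a_n,1]^2$ place a rescaled copy of $p$ with mass $1-a_n$. On $[0,a_n]^2$ place the piecewise constant density given by the table of Subsection \ref{lower}, built on the first $a_nm$ sites with
\[
k=\lfloor a_nm/(2b)\rfloor,\qquad r=a_nm-kb-1,\qquad w=\log2 .
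\]
This is allowed since $F\le m\le\lambda$. The result is a copula density, whose $L^1$ distance to $p$ tends to $0$ with $a$, uniformly in $n$. No cell of positive probability joins the two blocks, so Lemma \ref{rigid} applies to the first one. Hence w.h.p.\ $T$ is at least the number of observations on the return path, which is $(1+o_P(1))a^2n_*/4$. For large $n$ the density thus belongs to $G_j$.

Let $H_j$ be the set of $p\in\mathcal D$ with $\mathrm{Leb}\{p=0\}<1/j$. It is dense, by mixing with the uniform density. It is open because $\mathrm{Leb}\{p'=0\}\le\mathrm{Leb}\{p\le y\}+\|p-p'\|_1/y$ for all $y>0$. By Baire's theorem $\bigcap_j(G_j\cap H_j)$ is the required set.
\end{proof}

\section{Three or more marginal distributions}

With a third margin, one empty cell can force exponentially many observations to receive weight zero.

\begin{thm}
Fix $d\ge3$ and $\alpha\in(0,1)$. For large $m$,
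\[
c_{n,m}(\alpha)\ge2^{m/7}\quad\text{for every }n,\qquad c_{n,m}(\alpha)\le d^{dm}\quad\text{for }n\ge d^{dm}.
\]
\end{thm}

\begin{proof}
\emph{Lower bound.} Adding independent uniform coordinates only adds constraints, so we take $d=3$. Let $J=\lfloor m/6\rfloor$. Choose \emph{common} arcs $x_i,x_i',y_i$, $1\le i\le J$, with $6J$ distinct sites as endpoints. Add \emph{red} arcs from the head of $y_i$ to the tails of $x_i$ and $x_i'$, and from the heads of $x_i$ and $x_i'$ to the tail of $y_i$. Add \emph{blue} arcs which close each of the groups
\[
(x_1,x_1'),\qquad(y_i,x_{i+1},x_{i+1}')\ \ (1\le i<J),\qquad(y_J)
\]
into a directed cycle. Represent an arc $a\to a'$ by the cell $(a,a',a')$ if it is common, by $(a,a',a)$ if it is red, and by $(a,a,a')$ if it is blue.

Consider a table on these cells. Its first and second margins agree exactly when the common and red arcs carry a flow conserved at every site. This forces the value at $y_i$ to be the sum of the values at $x_i$ and $x_i'$. Its first and third margins agree exactly when the same holds for the common and blue arcs, which forces equal values within each group. So the tables with three equal margins are the multiples of one positive table $g$, with $g(x_i)=g(x_i')=2^{i-1}$ and $g(y_i)=2^i$.

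Let $G$ be the largest marginal sum of $g$ and put $t=\min(1/m,\lambda/G)$. Take $\mu=tg$ on these cells, and complete the margins to $\lambda$ with the diagonal cells $(a,a,a)$. With probability at least $1-1/m$ the cell of $x_1$ is empty, and then any admissible table is diagonal. If $t=\lambda/G$, some diagonal cell has probability zero, and $T=\infty$. Otherwise $T$ is at least the count in the cell of $y_J$. This count is binomial with mean $2^J/m$, so it exceeds $2^{m/7}$ w.h.p.

\emph{Upper bound.} Consider the polytope of nonnegative tables with all margins equal to $1$. Its constraint matrix has $dm$ rows, entries $0$ and $1$, and $d$ ones in each column. By Cramer's rule and Hadamard's inequality, the nonzero entries of its vertices are at least $1/D$, where $D=d^{dm/2}$. By Carath\'eodory's theorem, $\mu$ is a positive combination of at most $m^d$ vertices.

Delete the terms with coefficient less than $mD$. Their total mass is at most $A=m^{d+2}D\le n/2$. Rescale the remainder to a table $z$ with margins $\lambda$. Then $0\le z\le2\mu$ and $|z-\mu|\le2A$, and $\mu_e\ge m$ on the support of $z$. Except with probability $m^de^{-m/8}$, we have $N_e\ge\mu_e/2$ throughout this support. In that case $z$ is admissible and
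\[
T\le\sum_{z_e=0}N_e+4\sum_{z_e>0}\frac{(z_e-\mu_e)^2+(N_e-\mu_e)^2}{\mu_e}.
\]
The right side has mean at most $9A+4m^d=o(d^{dm})$, and Markov's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AALO} V.L. Alev, N. Anari, L.C. Lau and S. Oveis Gharan. Graph clustering using effective resistance. \emph{Innovations in Theoretical Computer Science}, 2018.

\bibitem{BS} R.R. Bahadur and L.J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27:1115--1122, 1956.

\bibitem{BRW} P.J. Bickel, Y. Ritov and J.A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.}, 19:1316--1346, 1991.

\bibitem{BL} M. Broniatowski and S. Leorato. An estimation method for the chi-square divergence with application to test of hypotheses. arXiv:1101.4353.

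\bibitem{CPQ} S.X. Chen, L. Peng and Y.-L. Qin. Effects of data dimension on empirical likelihood. \emph{Biometrika}, 96:711--722, 2009.

\bibitem{DS} W.E. Deming and F.F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. \emph{Ann. Math. Statist.}, 11:427--444, 1940.

\bibitem{GLS} R. Glebov, Z. Luria and M. Simkin. Perfect matchings in random subgraphs of regular bipartite graphs. arXiv:1805.06944.

\bibitem{GKK} A. Goel, M. Kapralov and S. Khanna. Perfect matchings via uniform sampling in regular bipartite graphs. \emph{ACM Trans. Algorithms}, 6, 2010. arXiv:0811.2457.

\bibitem{HMV} N.L. Hjort, I.W. McKeague and I. Van Keilegom. Extending the scope of empirical likelihood. \emph{Ann. Statist.}, 37:1079--1111, 2009.

\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11:286--295, 1983.

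\bibitem{KVV} R. Kannan, S. Vempala and A. Vetta. On clusterings: good, bad and spectral. \emph{J. ACM}, 51:497--515, 2004.

\bibitem{PS} H. Peng and A. Schick. Empirical likelihood approach to goodness of fit testing. \emph{Bernoulli}, 19:954--981, 2013.

\bibitem{SX} X. Shen and L. Xu. An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

\bibitem{SS} D.A. Spielman and N. Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40:1913--1926, 2011.

\bibitem{Tr} J.A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\end{thebibliography}
\end{document}
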